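\documentclass[3p,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Peer Oversight by Counting Blunders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sequential decision mechanism on a finite directed graph ensures peer $k$-oversight if at least $k$ agents are counterfactually responsible whenever harm occurs. Mohsen and Naumov proved that control over such a mechanism can be reassigned to just $k$ agents without losing this property. This article gives a shorter, self-contained proof. Each responsible agent is charged with one edge, a blunder, and control is assigned by ordinary shortest-path distance, measured in blunders. The same lemma gives a direct proof of their second theorem, on finding such an assignment efficiently, with a linear bound on the running time.
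\end{abstract}

\begin{keyword}
counterfactual responsibility \sep peer oversight \sep mechanism design \sep safety games \sep shortest paths
\end{keyword}

\end{frontmatter}

\section{Introduction}

This article gives a short proof of the theorem of \citet{mn26} that $k$ agents are enough for peer $k$-oversight. An example will explain both the statement and the argument.

\subsection{Responsibility and Double Checks}\label{example}

A pharmacy has three desks and employs three pharmacists. Each prescription is routed to one of the desks, where it is checked twice. Desk~1 is served by Ann and then Ben, desk~2 by Ben and then Cleo, and desk~3 by Cleo and then Ann. Either checker can stop a faulty prescription. If both approve it, the patient is harmed.

Call an agent {\em responsible} for the harm if, at some moment, the agent had a strategy that would have prevented it regardless of what the others did. This is counterfactual responsibility, a formal reading of the principle of alternate possibilities examined by \citet{f69}. If the patient is harmed at desk~1, then Ann and Ben are responsible, and Cleo is not. The other desks are symmetric. Every harmful outcome thus has two responsible agents: the pharmacy ensures {\em two-oversight}.

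Could two pharmacists provide the same guarantee? Merging two of the existing jobs does not work. Any two pharmacists share a desk, and after the merger only one agent would be responsible there. The work has to be divided afresh.

\subsection{Handing Over After a Blunder}

Borrowing a word from chess, call a move a {\em blunder} if some agent could prevent the harm before the move and cannot do so after it. In the pharmacy, the blunders are the approvals of a faulty prescription, and it takes two of them to harm the patient. So let one new agent make all decisions until the first blunder, and let a second agent take over from there. Each of them can protect the patient alone, simply by never blundering.

The same idea works in general. Under $k$-oversight, it takes at least $k$ blunders to cause harm, and a blunder is never forced. Hence, $k$ agents can work as a relay, each taking over when the previous one blunders. If a node can be reached in several ways, the way with the fewest blunders determines who controls it.

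\subsection{Contribution}

Theorems~\ref{first theorem} and~\ref{second theorem} below are the two main results of \citet{mn26}, the second with a linear bound in place of a polynomial one. We prove them in the original setting: any $k\ge 1$ and any finite directed graph, possibly with cycles, several initial nodes, and nodes that nobody controls.

The contribution is the proof. The original argument for the first theorem axiomatises ranking functions, defines a responsibility index by minimising the number of distinct responsible agents over paths, and verifies that this index satisfies the axioms. We count edges instead of agents. Unlike the number of distinct agents, the number of blunders is additive along a path, so the only property needed of its minimum is the triangle inequality. For the second theorem, the original argument introduces another index and shows that it is the largest ranking function. We replace this step with one loop invariant. Each of our two proofs rests on Lemma~\ref{blunder lemma} alone and uses no outside result. Section~\ref{related work} says which ingredients come from earlier work.

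\section{Mechanisms, Responsibility, and Blunders}

The first three definitions restate the model of \citet{mn26}.

\begin{definition}\label{mechanism}
A {\bf\em mechanism} $(V,E,Q,H,A,\{C_a\}_{a\in A})$ consists of
\begin{enumerate}
\item a finite directed graph $(V,E)$, whose nodes are called {\bf\em decision nodes} if they have an outgoing edge and {\bf\em sinks} otherwise,
\item a nonempty set $Q\subseteq V$ of {\bf\em initial} nodes and a set $H$ of {\bf\em harmful} sinks,
\item a set $A$ of {\bf\em agents} and pairwise disjoint sets $C_a$ of decision nodes; agent $a$ {\bf\em controls} the nodes in $C_a$.
\end{enumerate}
Two mechanisms are {\bf\em structurally equivalent} if they share $V$, $E$, $Q$, and $H$.
\end{definition}

For a faulty prescription in the pharmacy of Section~\ref{example}, there is an uncontrolled initial node $q$, a harmful sink $h$, and a harmless sink $z$. Desk $j$ contributes the edges $q\to x_j\to y_j\to h$, as well as edges from $x_j$ and $y_j$ to $z$. Ann controls $x_1$ and $y_3$, Ben controls $x_2$ and $y_1$, and Cleo controls $x_3$ and $y_2$.

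Throughout, a {\em path} is a finite directed path. It may repeat nodes, and it may consist of a single node.

\begin{definition}\label{strategy}
A {\bf\em strategy} $s$ of agent $a$ selects a successor $s(u)$ of each node $u\in C_a$. It {\bf\em blocks} an edge $(u,v)$ if $u\in C_a$ and $v\neq s(u)$. It {\bf\em avoids harm from} a node if it blocks an edge of every path from that node to $H$.
\end{definition}

Let $W_a$ be the set of nodes from which some strategy of agent $a$ avoids harm. For instance, $W_{\text{Ann}}=\{x_1,x_3,y_3,z\}$. The set $W_a$ is always disjoint from $H$, because a single-node path has no edge to block.

\begin{definition}\label{oversight}
Agent $a$ is {\bf\em responsible} along a path ending in $H$ if the path visits $W_a$. A mechanism ensures {\bf\em $k$-oversight}, where $k\ge 1$ is an integer, if every path from $Q$ to $H$ has at least $k$ responsible agents.
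\end{definition}

We add one notion to this model.

\begin{definition}\label{blunder}
An edge $(u,v)$ is a {\bf\em blunder of agent $a$} if $u\in W_a$ and $v\notin W_a$. It is a {\bf\em blunder} if it is a blunder of some agent.
\end{definition}

Ann's blunders are $(x_1,y_1)$ and $(y_3,h)$. When counting the blunders on a path, we count an edge each time it is traversed.

\begin{lemma}\label{blunder lemma}
In any mechanism,
\begin{enumerate}
\item every decision node has an outgoing edge that is not a blunder;
\item every path ending in $H$ has at least as many blunders as responsible agents.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(u,v)$ be a blunder of agent $a$, and let $s$ be a strategy of $a$ that avoids harm from $u$. If $s$ does not block an edge $(u,w)$, then $w\in W_a$. Indeed, any path from $w$ to $H$, once prefixed with $u$, has a blocked edge, and this edge is not the first one. Since $v\notin W_a$, strategy $s$ blocks $(u,v)$, and so $u\in C_a$. Thus,
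\begin{equation}\label{owner}
\text{an edge leaving a node can be a blunder only of the agent who controls that node.}
\end{equation}
The edge $(u,s(u))$ is not blocked, so $s(u)\in W_a$. This edge is therefore not a blunder of $a$ or, by~\eqref{owner}, of anyone else. Hence, a node with an outgoing blunder also has an outgoing non-blunder, which proves item~1.

If agent $a$ is responsible along a path, then the path visits $W_a$ and ends outside $W_a$, so it contains a blunder of $a$. By~\eqref{owner}, no edge is a blunder of two agents. This proves item~2.
\end{proof}

\section{First Result: One Agent per Blunder Is Enough}

We now turn the relay from the introduction into a proof.

\begin{theorem}[\citealp{mn26}]\label{first theorem}
If a mechanism $M$ ensures $k$-oversight, then so does some mechanism that is structurally equivalent to $M$ and has exactly $k$ agents.
\end{theorem}
\begin{proof}
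All blunders in this proof are those of $M$. For each node $u$ reachable from $Q$, let $d(u)$ be the least number of blunders on a path from $Q$ to $u$. Take new agents $0,\dots,k-1$, and give agent $i$ the decision nodes $u$ with $d(u)=i$. By item~1 of Lemma~\ref{blunder lemma}, agent $i$ has a strategy $s_i$ that never selects a blunder.

Consider any path from $Q$ to $H$ and any new agent $i$. The value of $d$ is $0$ at the first node of the path. It is at least $k$ at the last node, by $k$-oversight and item~2 of Lemma~\ref{blunder lemma}. Hence, the path has an edge $(u,v)$ with
$$
d(u)\le i<d(v).
$$
Along an edge, $d$ increases by at most one, and it can increase only if the edge is a blunder. So $d(u)=i$ and $(u,v)$ is a blunder, which means that $s_i$ blocks $(u,v)$. Thus, $s_i$ avoids harm from every initial node. Therefore, all $k$ new agents are responsible along every path from $Q$ to $H$.
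\end{proof}

In the pharmacy, agent $0$ receives $q,x_1,x_2,x_3$ and agent $1$ receives $y_1,y_2,y_3$. In general, some decision nodes may be left uncontrolled, as Definition~\ref{mechanism} permits. They can also be given to agent~$0$, since any extension of $s_0$ still blocks the edges that $s_0$ blocks.

\section{Second Result: Control Can Be Assigned in Linear Time}

The construction above starts from a mechanism that already ensures $k$-oversight. Given only $V$, $E$, $Q$, and $H$, we work backwards from the harm, through the same sets of nodes as \citet[Definition~12]{mn26}. Start with $X=H$ and perform the following round for $i=0,\dots,k-1$:
\begin{enumerate}
\item[(a)] While some decision node outside $X$ has all its successors in $X$, add it to $X$.
\item[(b)] If $X$ contains an initial node, stop and {\em reject}.
\item[(c)] Let $D_i$ be the set of nodes outside $X$ that have a successor in $X$. Add all nodes of $D_i$ to $X$.
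\end{enumerate}
If no round rejects, {\em accept} and let agent $i$ control $D_i$. These are pairwise disjoint sets of decision nodes, so the result is a mechanism. In the pharmacy, $D_0=\{y_1,y_2,y_3\}$ and $D_1=\{x_1,x_2,x_3\}$. A third round would add $q$ in step~(a) and reject.

Running time is measured in the usual unit-cost model, with the graph given by adjacency lists and with empty control sets omitted from the output.

\begin{theorem}\label{second theorem}
Given a mechanism $M$ and an integer $k\ge 1$, one can decide in time $O(|V|+|E|)$ whether some mechanism structurally equivalent to $M$ ensures $k$-oversight and, if so, construct one with $k$ agents.
\end{theorem}
\begin{proof}
We check the two possible answers of the procedure and then its running time.

\vspace{1mm}\noindent{\em Case 1: the procedure accepts.}
Fix an agent $i$ and consider the set $X$ at step~(b) of round $i$. Since step~(a) has finished, every node of $D_i$ has a successor outside $X$. Let agent $i$ select such successors. Every edge entering $X$ from outside starts in $D_i$, so this strategy blocks all such edges. Every path from $Q$ to $H$ uses one of them, because $Q\cap X=\varnothing$ and $H\subseteq X$. Thus, each of the $k$ agents can avoid harm from every initial node, and the output ensures $k$-oversight.

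\vspace{1mm}\noindent{\em Case 2: the procedure rejects.}
Let $M'$ be any mechanism structurally equivalent to $M$. During steps~(a) and~(b) of round $i$, the following invariant holds:
$$
\text{from every node of $X$, some path to $H$ has at most $i$ blunders of $M'$.}
$$
It holds at the start, when $X=H$. A node added in step~(a) has an outgoing non-blunder by item~1 of Lemma~\ref{blunder lemma}. This edge leads into $X$, so the bound is preserved. A node added in step~(c) has an edge into $X$, which costs at most one more blunder, as the next round allows. Hence, at the moment of rejection, some path from $Q$ to $H$ has at most $k-1$ blunders of $M'$. By item~2 of Lemma~\ref{blunder lemma}, mechanism $M'$ does not ensure $k$-oversight.

\vspace{1mm}\noindent{\em Running time.}
Once some $D_i$ is empty, later rounds change nothing and we can accept immediately. So at most $|V|+1$ rounds are performed. For each node, store the number of its successors outside $X$. When a node joins $X$, record whether it is initial, decrement the counters of its predecessors, and append those predecessors to a list. Nodes whose counters drop to zero are queued for step~(a). In step~(c), read off $D_i$ as the listed nodes still outside $X$, and clear the list before adding them. Each edge is handled at most once, so the total time is $O(|V|+|E|)$.
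\end{proof}

This proof does not use Theorem~\ref{first theorem}, and Theorem~\ref{second theorem} implies it. A reader who wants both results therefore needs only Lemma~\ref{blunder lemma} and this section.

\section{Related Work}\label{related work}

The closest work is \citet{mn26}, which contains the only earlier proofs of these theorems that we know of. Several ingredients above come from there. The prefixing argument in Lemma~\ref{blunder lemma} is that of their Lemmas~2 and~3, and item~1 of our lemma restates their Claim~1. Their Lemma~10 also gives each new agent a level set of a function and obtains strategies that avoid harm from the initial nodes. The procedure of Theorem~\ref{second theorem} computes their chain of sets, using the standard counter implementation of attractors in graph games. The new step is item~2 of Lemma~\ref{blunder lemma}, which trades responsible agents for an additive path length. It makes ranking functions, the responsibility index, and the irrecoverability index unnecessary, together with the lemmas that relate them.

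Blunder distance is not the responsibility index under another name. That index, $\rho(u)$, is the least number of responsible agents on a path from $u$ to $H$, and it is NP-hard to compute. To see this, take an undirected graph with edges $e_1,\dots,e_m$ and let its vertices be the agents. Create uncontrolled nodes $p_0,\dots,p_m$, with $p_0$ initial and $p_m$ harmful. For each endpoint $a$ of $e_j$, add a node controlled by $a$, with an edge from $p_{j-1}$, an edge to $p_j$, and an edge to a harmless sink. A path from $p_0$ to $p_m$ picks an endpoint of every $e_j$. The picked agents are responsible, and the others can block no edge of the path. So $\rho(p_0)$ is the minimum size of a vertex cover, which is NP-hard to find \citep{k72}. By contrast, $d$ is found in polynomial time by solving one safety game per agent and one shortest-path problem. This does not affect the algorithm of Mohsen and Naumov, which never computes $\rho$.

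The layering in Theorem~\ref{first theorem} is a classical device. Distance layers prove the theorem of \citet{r56} that the length of a shortest path between two nodes equals the largest number of pairwise disjoint cuts separating them; see \citet[Chapter~6]{s03}. In our proof, blunders have length one, all other edges have length zero, and each new agent guards one cut.

In the language of safety games, $W_a$ is the winning region of agent $a$. The blunders of $a$ are the moves forbidden by that agent's most permissive winning strategy \citep{bjw02}. Counting the unintended moves needed to defeat a safety strategy is the idea behind the resilient controllers of \citet{dnt16} and \citet{nwz20}. The risk and disturbance updates of the latter paper are analogous to steps~(a) and~(c). In these works, the division of control is fixed.

Finally, \citet[Theorem~3.7]{bfm21} show, for extensive form games with perfect recall, that a coalition able to prevent an outcome at some point of every play leading to it can prevent it from the start. This is a counterpart of the case $k=1$.

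\section{Conclusion}

Two facts explain why $k$ agents suffice for peer $k$-oversight: every responsible agent commits a blunder of its own, and no blunder is forced. Distance from the initial nodes then divides the mechanism into $k$ layers, and the agent in charge of any one layer can prevent the harm alone. The same two facts show that a greedy backward search finds an assignment of control ensuring $k$-oversight whenever one exists. It would be interesting to know which other notions of responsibility allow each responsible agent to be charged with a separate move in this way.

\end{document}
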